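\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\de}{\,\mathrm d}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathrm F}

\title{Convergence Analysis of Probability Flow ODE with Admissible Score Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

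\begin{document}

\begin{abstract}
Total variation guarantees for the probability flow ODE combine a small $L^2$ score matching error $\delta$ with a condition on the derivatives of the estimated score. In dimension $d$ they need $\delta\ll d^{-1/2}$, and entrywise derivative bounds of all orders cannot relax this. We replace smoothness by a condition from statistical decision theory. An estimate is admissible if no other estimate has an error that is at most as large for every data distribution in a given cube, and smaller for some. For admissible estimates we bound the total variation error by $\widetilde{\mathcal O}(d^{3/4-5/12}\delta)=\widetilde{\mathcal O}(d^{1/3}\delta)$ in continuous time, and by $\widetilde{\mathcal O}(d^{1/3}\delta+d/N)$ after $N$ steps of DDIM. No consistency between noise levels is required. Every measurable estimate can be replaced, without using the data, by an admissible one with no larger error. Finally, we show that some positive power of $d$ is unavoidable even for admissible estimates, in contrast with the stochastic sampler.
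\end{abstract}

\maketitle

\section{Introduction}

Score-based generative models \cite{ho,song} add Gaussian noise to data, estimate the score of the noisy distribution at each noise level, and use the estimates to remove the noise. The last stage may be stochastic or deterministic. The deterministic version is the probability flow ordinary differential equation (ODE), whose standard first-order discretization is DDIM \cite{ddim}.

Huang, Huang and Lin \cite{hhl} showed that the ODE tolerates an $L^2$ score matching error $\delta$ if the estimate is smooth. With two derivatives bounded entry by entry, the total variation error is $\mathcal O(d^{3/4}\delta^{1/2})$. With $k$ derivatives it is $\mathcal O(d^{1/2+1/(2k)}\delta^{1-1/k})$. The limiting rate $\sqrt d\,\delta$ is attained by a sinusoidal error, as we check in Section~\ref{s:sin}. However, that estimate is poor in a way that can be detected without any data, since its oscillation is too fast to come from a distribution smoothed by noise. A different estimate has a smaller error for every data distribution at once. In the language of decision theory, the estimate is inadmissible. This suggests a question: \emph{how sensitive is the probability flow ODE to score errors that cannot be reduced without looking at the data?} We show that it is less sensitive to them, by a power of $d$, than these smoothness assumptions can explain.

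For the stochastic dynamics, Girsanov's theorem gives a score error term $\mathcal O(\delta)$, with no dimensional factor and no regularity of the estimate \cite{chen,benton}. For the deterministic dynamics, $L^2$ accuracy alone gives no total variation bound \cite{lwcc,ldg}. One remedy is to add stochastic corrector steps \cite{fast}. A second is to assume that the Jacobian is also accurate. Li, Wei, Chi and Chen \cite{lwcc} obtain $\widetilde{\mathcal O}(d/N+\sqrt d\,\eps_{\rm score}+d\,\eps_{\rm Jacobi})$ in this way, and Cai and Li \cite{cai} construct a kernel-based estimator for which both errors are controlled. A third is the smoothness assumption of \cite{hhl}, which \cite{hhl2} reduces to two derivatives for solvers of any order. To our knowledge, admissibility has not been used in this problem, and no earlier guarantee for the uncorrected sampler with general data allows $\delta\gg d^{-1/2}$ without assuming that derivatives are estimated accurately.

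\subsection{Our Contributions}
The data distribution is arbitrary on $[-D,D]^d$. The size $D$ and the early stopping time enter the score and discretization errors only through logarithms.
\begin{itemize}
\item At the continuous time level, Theorem~\ref{t:cont} bounds the total variation error by $\widetilde{\mathcal O}(d^{1/3}\delta)$ when the estimate is admissible at each noise level separately.
\item At the discrete level, Theorem~\ref{t:disc} gives $\widetilde{\mathcal O}(d^{1/3}\delta+d/N)$ for DDIM. By Corollary~\ref{c:any}, this bound holds for every measurable estimate after a projection that does not involve the data.
\item Theorem~\ref{t:lower} gives two lower bounds. Smooth estimates can cause an error of order $\sqrt d\,\delta$. Admissible estimates can cause an error of order $d^c\delta$, for a universal $c>0$.
\end{itemize}

An admissible estimate is the score of a Gaussian mixture. This is an instance of the complete class theorem \cite{wald,brown}. Our main tool, Theorem~\ref{t:static}, says that two Gaussian mixtures with close scores have close log-Hessians. Estimates that gain a derivative for Gaussian mixtures are familiar in empirical Bayes theory \cite{jz,sg}, where they pass from densities to scores. The difficulty here is to obtain a factor below $\sqrt d$. The proof uses the fact that a Gaussian mixture is analytic in the noise variance on the relative scale $d^{-1/2}$; see \cite{gj} for sharp results on this scale. The one-step argument for DDIM adapts the exact-score analyses in \cite{ab,off}.

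\subsection{Notations}
\begin{itemize}
\item Norms: $|\cdot|$ is the Euclidean norm, $\|\cdot\|_\F$ is the Frobenius norm, and $\|X\|_q=(\E|X|^q)^{1/q}$. The distance $\TV$ is half the $L^1$ distance.
\item Gaussians: $\gamma_v$ is the density of $\mathcal N(0,vI_d)$, $\gamma=\gamma_1$, and $W\sim\gamma$.
\item Constants: $C_u$ is a positive universal constant that may change between occurrences. Given a parameter $\ell\ge2$, we write $X\lesssim Y$ for $X\le\ell^{C_u}Y$.
\item Distributions: $\cP_D$ is the set of probability measures on $[-D,D]^d$, where $D\ge1$.
\end{itemize}

\section{Preliminaries}
\subsection{Score-based Generative Model}
We use the setting of \cite{hhl}. Let $\lambda_t=e^{-t}$ and $\sigma_t=\sqrt{1-e^{-2t}}$. For $X_0\sim\mu$ independent of $W$, let $q_t^\mu$ be the density of $\lambda_tX_0+\sigma_tW$. Denote the data distribution by $\mu_*$, fix $0<\tau<\min\{1,T\}$, and put $\varrho_t=q^{\mu_*}_{T-t}$. Given a jointly measurable estimate $s_t(x)$ of $\nabla\log\varrho_t(x)$, the sampler solves
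\begin{equation}\label{e:ode}
\partial_t\widehat Y_t=\widehat Y_t+s_t(\widehat Y_t),\qquad 0\le t\le T-\tau.
\end{equation}
The law of $\widehat Y_t$ is $\widehat\varrho_t$.

It is convenient to normalize the noise to unit variance. Set
\[
y=\frac{x}{\sigma_{T-t}},\qquad r=\log\frac{\lambda_{T-t}}{\sigma_{T-t}},\qquad
\widehat m_r(y)=y+\sigma_{T-t}\,s_t(\sigma_{T-t}y).
\]
Then $\mathrm dr=\sigma_{T-t}^{-2}\de t$, and $r$ runs over an interval $[r_0,r_0+\Lambda]$ of length
\[
\Lambda=\tfrac12\log\frac{e^{2T}-1}{e^{2\tau}-1}\le T+\tfrac12\log\frac1{2\tau}.
\]
Equation \eqref{e:ode} becomes $\partial_ry=\widehat m_r(y)$. The density $\varrho_t$ becomes the density $p_r$ of $Y=A+W$, where $A=e^rX_0$ and $X_0\sim\mu_*$. By Tweedie's formulas,
\[
m_r(y):=\E[A\mid Y=y]=y+\nabla\log p_r(y),\qquad
\Sigma_r(y):=\operatorname{Cov}(A\mid Y=y)=\nabla m_r(y).
\]
Moreover, $\partial_rp_r=-\nabla\cdot(m_rp_r)$. We write $f_r=\widehat m_r-m_r$ for the rescaled error. The rescaling preserves total variation distances.

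\subsection{Time Integrator}
Let $h=\Lambda/N$ and $r_n=r_0+nh$, and let $t_n$ be the time corresponding to $r_n$. In the rescaled variables, DDIM on this grid is
\begin{equation}\label{e:ddim}
y_{n+1}=y_n+(e^h-1)\,\widehat m_{r_n}(y_n),\qquad 0\le n<N.
\end{equation}
The law of $\sigma_{T-t_n}y_n$ is denoted by $\widetilde\varrho_{t_n}$.

\subsection{Admissible Estimates}
Fix a noise level and omit it from the notation. For $\mu\in\cP_D$ and measurable $s:\R^d\to\R^d$, let
\[
s^\mu=\nabla\log q^\mu,\qquad \cE(s,\mu)=\int|s-s^\mu|^2q^\mu\de x .
\]
We call $s$ \emph{admissible} if there is no $s'$ with $\cE(s',\mu)\le\cE(s,\mu)$ for all $\mu\in\cP_D$ and strict inequality for some $\mu$. The following form of the complete class theorem has a short proof, modelled on the Pythagorean inequality for information projections \cite{csiszar}.

\begin{proposition}\label{p:wald}
For every measurable $s$, the function $\cE(s,\cdot)$ has a minimizer $\nu\in\cP_D$. The estimate $\Pi s:=s^\nu$ satisfies
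\begin{equation}\label{e:pyth}
\cE(\Pi s,\mu)+\cE(s,\nu)\le\cE(s,\mu)\qquad\text{for all }\mu\in\cP_D.
\end{equation}
In particular, $s$ is admissible if and only if $s=s^\nu$ almost everywhere for some $\nu\in\cP_D$.
\end{proposition}

\begin{proof}
The set $\cP_D$ is weakly compact, and $\cE(s,\cdot)$ is lower semicontinuous by Fatou's lemma. Hence a minimizer exists. If the minimum is infinite, \eqref{e:pyth} is trivial. Otherwise put $\nu_\eta=(1-\eta)\nu+\eta\mu$. At each point, $s^{\nu_\eta}$ is the mean of $s^\nu$ and $s^\mu$ with weights $(1-\eta)q^\nu$ and $\eta q^\mu$. Expanding the squares around this mean gives
\begin{align*}
(1-\eta)\cE(s,\nu)+\eta\cE(s,\mu)
&=\cE(s,\nu_\eta)+(1-\eta)\cE(s^{\nu_\eta},\nu)+\eta\cE(s^{\nu_\eta},\mu)\\
&\ge\cE(s,\nu)+\eta\cE(s^{\nu_\eta},\mu).
\end{align*}
Subtract $(1-\eta)\cE(s,\nu)$, divide by $\eta$, and let $\eta\to0$. Fatou's lemma gives \eqref{e:pyth}.

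If $\cE(s,\nu)>0$, then $\Pi s$ is strictly better than $s$ at $\mu=\nu$, so $s$ is inadmissible. Conversely, an estimate that is as good as $s^\nu$ at $\mu=\nu$ equals $s^\nu$ almost everywhere.
\end{proof}

We always identify an admissible estimate with its smooth version $s^\nu$.

\section{Main Results}

\begin{assumption}\label{a:data}
The data distribution $\mu_*$ belongs to $\cP_D$.
\end{assumption}

\begin{assumption}\label{a:err}
For some $0<\delta\le1$,
\[
\int_0^{T-\tau}\E_{\varrho_t}|s_t-\nabla\log\varrho_t|^2\de t
=\int_{r_0}^{r_0+\Lambda}\E_{p_r}|f_r|^2\de r\le\delta^2 .
\]
\end{assumption}

These are the first two assumptions of \cite{hhl}. The next one takes the place of their bound on derivatives.

\begin{assumption}\label{a:adm}
For each $t$, the estimate $s_t$ is admissible at the noise level $T-t$.
\end{assumption}

\begin{remark}
Equivalently, $s_t=\nabla\log q_{T-t}^{\nu_t}$ for some $\nu_t\in\cP_D$. The measures $\nu_t$ need not be related to one another, and they may be singular with respect to $\mu_*$. Examples are Gaussian mixture denoisers whose centers and weights are fitted separately at each noise level, and empirical scores computed from a different batch at each time. The sampler then need not follow the diffusion of any single distribution.
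\end{remark}

In the next two theorems, $\ell=\log\bigl(10\,dD(1+\Lambda)/(\tau\delta)\bigr)$.

\begin{theorem}\label{t:cont}
Under Assumptions~\ref{a:data}, \ref{a:err} and \ref{a:adm},
\[
\TV(\varrho_{T-\tau},\widehat\varrho_{T-\tau})\le\TV(\varrho_0,\widehat\varrho_0)+\ell^{C_u}\sqrt{1+\Lambda}\;d^{1/3}\,\delta .
\]
\end{theorem}

For a standard Gaussian initialization, the first term is at most $C_ue^{-T}\sqrt dD$ by \cite[Lemma B.4]{hhl}. At the discrete level, we replace the integral in Assumption~\ref{a:err} by its Riemann sum:
\begin{equation}\label{e:derr}
h\sum_{n=0}^{N-1}\sigma_{T-t_n}^2\,\E_{\varrho_{t_n}}|s_{t_n}-\nabla\log\varrho_{t_n}|^2
=h\sum_{n=0}^{N-1}\E_{p_{r_n}}|f_{r_n}|^2\le\delta^2\le1 .
\end{equation}

\begin{theorem}\label{t:disc}
Suppose that Assumption~\ref{a:data} and \eqref{e:derr} hold, and that each $s_{t_n}$ is admissible. Then for every $N\ge1$,
\[
\TV(\varrho_{T-\tau},\widetilde\varrho_{T-\tau})\le
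\underbrace{\TV(\varrho_0,\widetilde\varrho_0)}_{\text{initialization}}
+\underbrace{\ell^{C_u}\sqrt{1+\Lambda}\;d^{1/3}\,\delta}_{\text{score matching}}
+\underbrace{C_u\frac{d\Lambda(1+\Lambda)}N}_{\text{discretization}} .
\]
\end{theorem}

By \eqref{e:pyth}, the projection $\Pi$ preserves \eqref{e:derr}. This gives the following consequence.

\begin{corollary}\label{c:any}
Let $\mu_*\in\cP_D$, and let $s_{t_0},\dots,s_{t_{N-1}}$ be any measurable estimates satisfying \eqref{e:derr}. Then DDIM run with $\Pi s_{t_0},\dots,\Pi s_{t_{N-1}}$ satisfies the bound of Theorem~\ref{t:disc}.
\end{corollary}

\begin{remark}
The projection depends only on the estimate, the noise level and $D$. So every $L^2$ guarantee of the form \eqref{e:derr} yields a guarantee for a deterministic sampler, with no further samples. This is a statistical statement. Computing $\Pi s$ is a convex problem over measures, and we do not claim an efficient algorithm for it.
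\end{remark}

Both theorems rest on an inequality at a single noise level.

\begin{theorem}\label{t:static}
Let $M\ge\max\{10,d\}$ and $\ell=\log M$. Let $\mu,\nu$ be probability measures on $\{|a|\le M\}\subset\R^d$, and put
\[
p=\mu*\gamma,\qquad\widehat p=\nu*\gamma,\qquad g=\log(\widehat p/p),\qquad f=\nabla g .
\]
Let $\Sigma=I_d+\nabla^2\log p$ and $\kappa=(d+\E_p\|\Sigma\|_\F^2)^{1/4}$. If $\eps\ge1/M$ and $\E_p|f|^2\le\eps^2$, then
\begin{equation}\label{e:static}
\E_p\|\nabla f\|_\F+\int|\nabla\cdot(pf)|\de y\lesssim d^{1/12}\kappa\,\eps+d^{2/3}\eps^2 .
\end{equation}
\end{theorem}

The quantity $\kappa$ depends only on the data. Its average over noise levels is of order $d^{1/4}$ (Lemma~\ref{l:cov}), which produces the exponent $1/12+1/4=1/3$.

\begin{theorem}\label{t:lower}
There is a universal $c>0$ with the following property. Let $\mu_*$ be the point mass at the origin, let $T\ge1$ and $\tau\le1/20$, and take $\widehat\varrho_0=\varrho_0$.
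\begin{enumerate}
\item For $0<\delta\le d^{-1/2}$, there is an estimate satisfying Assumption~\ref{a:err} for which
\[
\TV(\varrho_{T-\tau},\widehat\varrho_{T-\tau})\ge c\sqrt d\,\delta.
\]
For every $j\ge0$, each spatial partial derivative of order $j$ of each component of its error is bounded by $3^{j+1}$.
\item For $0<\delta\le c\,d^{-3}$, there is an estimate satisfying Assumptions~\ref{a:err} and \ref{a:adm} for which
\[
\TV(\varrho_{T-\tau},\widehat\varrho_{T-\tau})\ge c\,d^{c}\delta .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Take $\delta=c\,d^{-3}$ with $T,\tau,D$ fixed, so that $\ell=\mathcal O(\log d)$. Part (1) shows that Theorem~\ref{t:cont} is false if admissibility is replaced by entrywise smoothness of all orders. Part (2) shows that the best exponent of $d$ in Theorem~\ref{t:cont} lies in $[c,1/3]$. We do not know its value.
\end{remark}

\subsection{Proof Outline}
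As in \cite{hhl}, the total variation error is at most the time integral of $\int|\nabla\cdot(p_rf_r)|$ (Appendix~\ref{s:tv}). Estimating the $d$ terms of this divergence separately costs a factor $\sqrt d$. We use instead an elliptic equation for $g$:
\begin{equation}\label{e:Bg}
\cB g+|f|^2=\frac{\Delta\widehat p}{\widehat p}-\frac{\Delta p}{p},\qquad
\cB:=\Delta+2\nabla\log p\cdot\nabla .
\end{equation}
The right-hand side is twice the derivative of $g$ in the noise variance. Each such derivative costs only $\sqrt d$, because $|W|^2-d$ has that size. We first reweight $\nu$ so that its mixture is close to $p$. This lets us construct a function $k$ such that $\cB g-k$ is of second order in $\eps$, while $\cB k$ is of order $d\eps$ (Proposition~\ref{p:k}).

Next we condition on the clean sample, which turns $\cB$ into an Ornstein--Uhlenbeck operator up to terms controlled by $\kappa$. We split $g$ with the corresponding semigroup at a time $u$. The smooth part has a Hessian of size $\eps/\sqrt u$. When $\kappa\approx d^{1/4}$, the two equations bound the Hessian of the remainder by $ud\eps$, up to smaller terms. The choice $u\approx d^{-2/3}$ gives $d^{1/3}\eps$. Appendices~\ref{s:prelim} and \ref{s:score} contain this argument, and Appendix~\ref{s:disc} treats DDIM.

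\section{Artificial Score Errors}
This section proves Theorem~\ref{t:lower}. For the point mass, $p_r=\gamma$ and $m_r=0$. The conditions on $T$ and $\tau$ ensure that the range of $r$ contains $[0,1]$. We take $\widehat m_r=f$ on this interval and $\widehat m_r=0$ elsewhere. The squared score matching error is then $\E_\gamma|f|^2$, and the output is the image of $\gamma$ under the time-one flow of $f$.

\subsection{A Sinusoidal Error}\label{s:sin}
Let $S=y_1+\dots+y_d$ and $f(y)=-d^{-1/2}\delta\sin(S)\,(1,\dots,1)$. Then $|f|\le\delta$. Since $\sigma\ge1/3$ for $r\in[0,1]$, the error $\sigma^{-1}f(x/\sigma)$ has the stated derivative bounds.

Along the flow, $\partial_rS=-b\sin S$ with $b=\sqrt d\,\delta\le1$. Hence $|\sin S_r|\ge e^{-1}|\sin S_0|$ on $[0,1]$, and
\[
\E\cos S_1-\E\cos S_0=b\int_0^1\E\sin^2S_r\de r\ge be^{-2}\,\frac{1-e^{-2d}}2\ge\frac b{20}.
\]
The total variation error is therefore at least $b/40$, which proves part (1).

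\subsection{A Hierarchical Error}
We need a Gaussian mixture whose fluctuations have high frequency and are not confined to a rare set. We adapt the recursion for directed polymers on hierarchical lattices \cite{dg}. Let $v=1/100$, $a_0=\sqrt{\log(1+v)}$ and $\beta=(1+v/2)^{-1/2}$. Define functions $u_n$ of $4^n$ variables by
\[
u_0(y)=e^{a_0y-a_0^2/2},\qquad
u_{n+1}=1-\beta+\frac\beta2\bigl(u_n^{(1)}u_n^{(2)}+u_n^{(3)}u_n^{(4)}\bigr),
\]
where the four copies use disjoint variables. By induction, $u_n\gamma=\nu_n*\gamma$ for a probability measure $\nu_n$ on $\{0,a_0\}^{4^n}$. In particular, $|\partial^\alpha u_n|\le u_n$ for every multi-index $\alpha$. The functions $w_n=u_n-1$ have mean zero under $\gamma$ and satisfy
\[
w_{n+1}=\frac\beta2\Bigl(\sum_{j=1}^4w_n^{(j)}+w_n^{(1)}w_n^{(2)}+w_n^{(3)}w_n^{(4)}\Bigr).
\]
Let $\cG=\Delta-y\cdot\nabla$, and take all norms under $\gamma$. The six summands are orthogonal, as are their gradients and their images under $\cG$. With $\varkappa=\beta^2(1+v)=202/201$, induction gives
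\[
\|w_n\|_2^2=v,\qquad
\|\nabla w_n\|_2^2=(1+v)a_0^2\,\varkappa^n,\qquad
\|\cG w_{n+1}\|_2^2=\varkappa\|\cG w_n\|_2^2+\beta^2\|\nabla w_n\|_2^4 .
\]
Thus $\|\cG w_n\|_2\le C_u\varkappa^n$. We also have $\|w_n\|_4\le1/5$. Indeed, $\|w_0\|_4^4=(1+v)^6-4(1+v)^3+6(1+v)-3\le5^{-4}$, and inductively
\[
\|w_{n+1}\|_4\le\Bigl(\frac{4\cdot5^{-4}+36v^2}{16}\Bigr)^{1/4}+\frac1{25}<\frac15 .
\]
By H\"older's inequality,
\[
\|\nabla w_n\|_2^2=-\E[w_n\cG w_n]\le\|w_n\|_4\,\|\cG w_n\|_1^{1/2}\,\|\cG w_n\|_2^{1/2}.
\]
It follows that $\|\cG w_n\|_1\ge\varkappa^n/C_u$.

Now take $n=\lfloor\log_4d\rfloor$, $\eta=\delta\varkappa^{-n/2}\le1/2$, $g=\log(1+\eta w_n)$ and $f=\nabla g$. The density $e^g\gamma$ is a Gaussian mixture with centers in $[0,1]^d$. Since $e^r\ge1$ on $[0,1]$, the estimate is admissible. Its error satisfies $\|f\|_2\le2\eta\|\nabla w_n\|_2\le\delta$.

Transport by $f$ is a group of $L^1$ isometries with generator $\mathcal T=-\nabla\cdot(f\,\cdot)$. Taylor's formula gives
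\[
\|e^{\mathcal T}\gamma-\gamma\|_{L^1}\ge\|\mathcal T\gamma\|_{L^1}-\tfrac12\|\mathcal T^2\gamma\|_{L^1}
=\|\cG g\|_1-\tfrac12\|(\cG g)^2+f\cdot\nabla\cG g\|_1 .
\]
For $1\le|\alpha|\le3$ we have $|\partial^\alpha g|\le C_u\eta u_n$. Hence the last norm is at most $C_ud^2\eta^2\,\E[(1+|W|)^2u_n^2]\le C_ud^3\eta^2$. Also,
\[
\|\cG g-\eta\cG w_n\|_1\le2\eta^2\|w_n\cG w_n\|_1+4\eta^2\|\nabla w_n\|_2^2\le C_ud\eta^2 .
\]
So the total variation error is at least $\eta\varkappa^n/C_u-C_ud^3\eta^2$. If $\delta\le c\,d^{-3}$ with $c$ small, this is at least $\varkappa^{n/2}\delta/C_u$. Part (2) follows. \qed

\section{Conclusion}
Entrywise smoothness lets the probability flow ODE tolerate score errors up to order $d^{-1/2}$, and no further. Admissibility raises the tolerance to $d^{-1/3}$, up to logarithms, both in continuous time and for DDIM. It does not give the dimension-free tolerance of the stochastic sampler. The exact exponent, the extension to higher-order solvers, and an efficient approximation of $\Pi$ remain open.

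\appendix

\section{Total Variation Estimates along the Flow}\label{s:tv}
The next lemma is a form of \cite[Theorem A.1]{hhl}. We include the argument because our estimates are only measurable in time.

\begin{lemma}\label{l:tv}
Under Assumptions~\ref{a:data} and \ref{a:adm},
\[
\TV(\varrho_{T-\tau},\widehat\varrho_{T-\tau})\le\TV(\varrho_0,\widehat\varrho_0)+\frac12\int_{r_0}^{r_0+\Lambda}\!\!\int|\nabla\cdot(p_rf_r)|\de y\de r .
\]
\end{lemma}

\begin{proof}
The field $\widehat m_r$ is a posterior mean for a bounded prior. It is therefore bounded together with each spatial derivative, uniformly in $r$. So it generates a flow of diffeomorphisms $\Psi_r$, absolutely continuous in $r$, with $\Psi_{r_0}=\mathrm{id}$. Since $\partial_rp_r+\nabla\cdot(\widehat m_rp_r)=\nabla\cdot(p_rf_r)$, Jacobi's formula gives
\[
\partial_r\bigl[p_r(\Psi_r)\det\nabla\Psi_r\bigr]=\bigl(\nabla\cdot(p_rf_r)\bigr)(\Psi_r)\det\nabla\Psi_r .
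\]
Integrate in $r$, take the $L^1$ norm in space, and change variables. This proves the claim when the sampler starts from $p_{r_0}$. The triangle inequality gives the general case.
\end{proof}

\section{Preliminary Estimates on Gaussian Mixtures}\label{s:prelim}
Let $M\ge\max\{10,d\}$, $\ell=\log M$ and $1/\ell+1/\ell'=1$. We use the following standard facts; see \cite{bgl} for the first two.
\begin{itemize}
\item The Gaussian logarithmic Sobolev inequality: a probability measure $P$ with density $e^U$ relative to $\mathcal N(a,I_d)$ satisfies $\E_PU\le\frac12\E_P|\nabla U|^2$.
\item Hypercontractivity: $\|W^\top BW-\tr B\|_q\le\sqrt2\,(q-1)\|B\|_\F$ for every matrix $B$ and $q\ge2$.
\item A.~A.~Markov's inequality: a polynomial $P$ of degree $n$ satisfies $\sup_{[0,b]}\|P'\|\le2n^2b^{-1}\sup_{[0,b]}\|P\|$. By duality, its coefficients may lie in any normed space.
\end{itemize}

\begin{lemma}\label{l:holder}
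If $\|X\|_2\le M^c$, $\E|X|\le B$ and $B\ge M^{-c}$, then $\|X\|_{\ell'}\le e^{4c}B$. Hence $\E|XX'|\le e^{4c}B\|X'\|_\ell$ for every $X'$.
\end{lemma}

\begin{proof}
Use $\|X\|_{\ell'}\le\|X\|_1^{1-2/\ell}\|X\|_2^{2/\ell}$, the identity $M^{1/\ell}=e$, and H\"older's inequality.
\end{proof}

Put $H_j=\Delta^j\gamma/\gamma$. Thus $H_0=1$, $H_1(w)=|w|^2-d$ and $H_2=H_1^2-4H_1-2d$. The chi-square bound $\E e^{aH_1(W)}\le e^{2da^2}$, valid for $|a|\le1/4$, gives
\begin{equation}\label{e:H}
\E e^{|H_1(W)|/(4\sqrt d)}\le3,\qquad \|H_j(W)\|_{2\ell}\lesssim d^{j/2}\quad(j=0,1,2).
\end{equation}
For complex $z$, let $\rho_z=\gamma_{1+z}/\gamma$. If $|z|\le1/8$, then $|\rho_z|\le\exp(aH_1+C_ud|z|^2)$, where $a=\frac12\operatorname{Re}\frac z{1+z}$ satisfies $|a|\le|z|$. The same chi-square bound gives
\begin{equation}\label{e:rho}
\|\rho_z(W)\|_\ell\le C_u\qquad\text{for }|z|\le z_0:=\frac1{4\ell\sqrt d}.
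\end{equation}

\begin{lemma}\label{l:markov}
Let $p=\mu*\gamma$ and $\widetilde p=\widetilde\nu*\gamma$ for probability measures $\mu,\widetilde\nu$, and put $\overline p=(p+\widetilde p)/2$. If $\KL(p\|\widetilde p)\le\eps^2$ and $\eps\ge1/M$, then
\[
\Bigl\|\frac{\Delta^j(\widetilde p-p)}{\overline p}\Bigr\|_{L^2(\overline p)}\lesssim d^{j/2}\eps,\qquad j=0,1,2 .
\]
\end{lemma}

\begin{proof}
Let $v_z=(\widetilde\nu-\mu)*\gamma_{1+z}$. The quotient $|v_z|/\overline p$ is at most twice the posterior mean of $|\rho_z(W)|$ under the prior $(\mu+\widetilde\nu)/2$. By \eqref{e:rho}, the map $z\mapsto v_z/\overline p\in L^2(\overline p)$ is bounded by $C_u$ on $|z|<z_0$. It is holomorphic pointwise in $y$, so it is holomorphic as a map into this space.

For real $0<z\le z_0$, put $\overline p_z=\overline p*\gamma_z$, and note that $v_z=v_0*\gamma_z$. By the Cauchy--Schwarz inequality,
\[
\int\frac{v_z^2}{\overline p_z}\le\int\frac{v_0^2}{\overline p}\le4\int\bigl(\sqrt p-\sqrt{\widetilde p}\,\bigr)^2\le4\eps^2 .
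\]
Apply Lemma~\ref{l:holder} under $\overline p$, with $X=v_z^2/(\overline p\,\overline p_z)$ and $X'=\overline p_z/\overline p$. Here $X\le4X'$, and $\|X'\|_\ell\le C_u$ by \eqref{e:rho}. We obtain $\|v_z/\overline p\|_{L^2(\overline p)}\le C_u\eps$.

Let $P$ be the Taylor polynomial of $v_z/\overline p$ at zero of degree $n=\lceil2\ell\rceil$. By Cauchy's estimates, its error on $[0,z_0/2]$ is at most $C_u2^{-n}\le C_u\eps$. So $\|P\|\le C_u\eps$ on this interval, and Markov's inequality gives $\|P^{(j)}(0)\|\le C_u(4n^2/z_0)^j\eps$. The heat equation identifies $P^{(j)}(0)$ with $2^{-j}\Delta^jv_0/\overline p$.
\end{proof}

The integral bound in the next lemma is known from stochastic localization \cite{benton}. The proof below also covers the grid; compare \cite{ab}.

\begin{lemma}\label{l:cov}
Let $\kappa_r=(d+\E_{p_r}\|\Sigma_r\|_\F^2)^{1/4}$. Then $\int_{r_0}^{r_0+\Lambda}\kappa_r^4\de r\le C_ud(1+\Lambda)$. If $h=\Lambda/N\le1/d$, the same bound holds for $h\sum_{n<N}\kappa_{r_n}^4$.
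\end{lemma}

\begin{proof}
Fix any $0<h\le1/d$, and put $b=e^{2h}-1\in[2h,7h]$. Since $\tr\Sigma_r\le\E[|W|^2\mid Y]$, the function $V(r)=\E\tr\Sigma_r$ takes values in $[0,d]$.

In addition to $Y=A+W$, observe $Y'=\sqrt bA+W'$ with independent standard noise. The statistic $Y+\sqrt bY'$ is sufficient, so the minimum mean square error for $A$ is $V(r+h)/(1+b)$. Given $Y$, the best estimator that is affine in $Y'$ has error $\tr[\Sigma_r(I+b\Sigma_r)^{-1}]$. Comparing the two gives
\[
J_r:=\E\tr\bigl[\Sigma_r^2(I+b\Sigma_r)^{-1}\bigr]\le\frac1b\Bigl(V(r)-\frac{V(r+h)}{1+b}\Bigr)\le\frac{V(r)-V(r+h)}b+d .
\]
Where $\tr\Sigma_r\le2d$, we have $I+b\Sigma_r\preceq15I$. Elsewhere,
\[
\|\Sigma_r\|_\F^2\le4(\tr\Sigma_r-d)^2\le4\E[H_1(W)^2\mid Y].
\]
Hence $\kappa_r^4\le15J_r+9d$. The differences of $V$ telescope when we integrate in $r$ or sum over the grid.
\end{proof}

\section{Score Estimation Error}\label{s:score}
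We work in the setting of Theorem~\ref{t:static}. Let $A\sim\mu$ and $Y=A+W$. Functions of $y$ are evaluated at $Y$ unless another measure is indicated.

Call a function \emph{tame} if it is bounded by $(M+|y|)^{C_u}$. If $\xi$ is a probability measure on the ball of radius $M$ and $|\xi'|\le2\xi$, then $\partial^\alpha(\xi'*\gamma)/(\xi*\gamma)$ is tame for $|\alpha|\le6$. Indeed, it is a posterior mean of a bounded function of $a$ times a Hermite polynomial in $y-a$. Also $|g|\le2M|y|+M^2$. It follows that $g$ and its first four derivatives are tame, as are the quotients introduced below and their first two derivatives. This justifies the integrations by parts and supplies the $L^2$ hypothesis whenever we apply Lemma~\ref{l:holder}.

For a Gaussian mixture $\pi$, define
\begin{equation}\label{e:Bpi}
\cB_\pi F=\Delta F+2\nabla\log\pi\cdot\nabla F=\frac{\Delta(\pi F)}\pi-F\,\frac{\Delta\pi}\pi .
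\end{equation}
Thus $\cB=\cB_p$, and the choice $F=e^g$ gives \eqref{e:Bg}. Applying \eqref{e:Bpi} to $\Phi(F)$ and integrating gives
\begin{equation}\label{e:energy}
\int\Phi''(F)|\nabla F|^2\pi=-\int\Phi'(F)\,(\cB_\pi F)\,\pi-\int\Phi(F)\,\Delta\pi .
\end{equation}

\begin{proposition}\label{p:k}
There is a smooth function $k$, tame together with its first two derivatives, such that
\[
\|k\|_2\lesssim\sqrt d\,\eps,\qquad
\E|\cB g-k|\lesssim\sqrt d\,\eps^2,\qquad
\E|\cB k|+\E\frac{|\nabla k|^2}{\eps+|k|}\lesssim d(\eps+\eps^2).
\]
\end{proposition}

We first deduce the theorems from this proposition. Its proof is at the end of the section.

\begin{proof}[Proof of Theorem~\ref{t:static}]
\emph{Step 1: conditioning on the clean sample.} Put $G(w)=g(A+w)$, $K(w)=k(A+w)$ and $\cA=\Delta-2w\cdot\nabla$. Operators act on $w$, and expectations are over $A$ and $w=W$. Let $m=\E[A\mid Y]$. Since $\nabla\log p(Y)=(m-A)-W$, we have $\cB=\cA+2(m-A)\cdot\nabla$. For any vector field $e(Y)$,
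\[
\E|(m-A)\cdot e|\le\E\sqrt{e^\top\Sigma e}\le\E\bigl[\|\Sigma\|_\F^{1/2}|e|\bigr].
\]
For $e=f$, the right-hand side is at most $\kappa\eps$. For $e=\nabla k$, Proposition~\ref{p:k} bounds it by
\[
\Bigl(\E\frac{|\nabla k|^2}{\eps+|k|}\Bigr)^{1/2}\bigl(\kappa^2(\eps+\|k\|_2)\bigr)^{1/2}\lesssim d^{3/4}\kappa(\eps+\eps^2).
\]
As $\kappa\ge d^{1/4}$, we conclude that $\cA G=K+R_0$ and $\cA K=R_1$, where $R_0,R_1$ are tame and
\begin{equation}\label{e:R}
\E|R_0|\lesssim B_0:=\kappa\eps+\sqrt d\,\eps^2,\qquad
\E|R_1|\lesssim B_1:=d^{3/4}\kappa(\eps+\eps^2).
\end{equation}

\emph{Step 2: smoothing estimates.} The operator $\cA$ generates the semigroup
\[
S_uF(w)=\E_ZF(e^{-2u}w+b_uZ),\qquad b_u^2=\tfrac12(1-e^{-4u}),\qquad Z\sim\gamma .
\]
Let $0<u\le z_0/2$, so that $b_u^2\ge u$. With $F$ evaluated at $e^{-2u}w+b_uZ$, Gaussian integration by parts gives
\[
\nabla^2S_uF=e^{-4u}b_u^{-2}\,\E_Z[F\,(ZZ^\top-I)]=e^{-4u}b_u^{-1}\,\E_Z[\nabla F\,Z^\top].
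\]
Pair these expressions with a matrix of Frobenius norm one. H\"older's inequality and hypercontractivity yield
\[
\|\nabla^2S_uF\|_\F\le2\ell u^{-1}(S_u|F|^{\ell'})^{1/\ell'},\qquad
\|\nabla^2S_uF\|_\F\le u^{-1/2}(S_u|\nabla F|^2)^{1/2}.
\]
The vector $e^{-2u}W+b_uZ$ has density $\gamma_{1+z}$ with $|z|\le2u\le z_0$. Hence $\E S_uX=\E[\rho_zX]$ for any $X$. We now use Jensen's inequality, \eqref{e:rho} and Lemma~\ref{l:holder}. For $R_j$, the lemma is applied first to $R_j$ and then to $|R_j|^{\ell'}$. This gives
\begin{equation}\label{e:smooth}
\E\|\nabla^2S_uR_j\|_\F\lesssim\frac{B_j}u\quad(j=0,1),\qquad
\E\|\nabla^2S_uG\|_\F\lesssim\frac\eps{\sqrt u}.
\end{equation}

\emph{Step 3: the Hessian.} Let $u_1=d^{-2/3}/(24\ell)$ and $u_0=M^{-C}$, where $C$ is a large universal constant. Then $u_0\le u_1$ and $3u_1\le z_0/2$. Since $\nabla^2\cA G$ is tame,
\[
\E\|\nabla^2(G-S_{u_0}G)\|_\F\le u_0M^{C_u}\le\eps .
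\]
Write $I=2S_{u_1}-S_{2u_1}+(S_{u_1}-I)^2$, and use $S_{u_1}-I=\int_0^{u_1}S_u\cA\de u$ twice. We get
\begin{align*}
S_{u_0}G={}&2S_{u_0+u_1}G-S_{u_0+2u_1}G+\int_0^{u_1}\!\!\int_0^{u_1}S_{u_0+u+u'}R_1\de u\de u'\\
&+\int_0^{u_1}\bigl(S_{u_0+u_1+u}-S_{u_0+u}\bigr)R_0\de u .
\end{align*}
By \eqref{e:smooth},
\[
\E\|\nabla f\|_\F=\E\|\nabla^2G\|_\F\lesssim u_1^{-1/2}\eps+u_1B_1+B_0\log(1/u_0).
\]
We have $d\le\kappa^4\le d+\E|W|^4\le4d^2$. So \eqref{e:R} gives the bound on $\E\|\nabla f\|_\F$ in \eqref{e:static}.

\emph{Step 4: the divergence.} This step is an $L^1$ version of Meyer's inequality, with a logarithmic loss. Let $\cG=\Delta-w\cdot\nabla$ and $T_u=e^{u\cG}$. Since $\E[W\mid Y]=-\nabla\log p$, we have $\nabla\cdot(pf)/p=\E[\cG G\mid Y]$. It therefore suffices to bound $\E|\cG G|$.

Fix $A$ and a function $\chi$ with $|\chi|\le1$. Gaussian integration by parts and the Cauchy--Schwarz inequality give
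\[
|\nabla T_u\chi|\le(e^{2u}-1)^{-1/2},\qquad \|\nabla^2T_u\chi\|_\F\le\sqrt2\,(e^{2u}-1)^{-1}.
\]
With inner products in $L^2(\gamma)$, we have $\langle\cG G,1\rangle=0$, and hence
\begin{align*}
\langle T_{u_0}\cG G,\chi\rangle
&=-\int_{u_0}^\infty\langle\cG G,\cG T_u\chi\rangle\de u\\
&=-\int_{u_0}^\infty\bigl(\langle\nabla^2G,\nabla^2T_u\chi\rangle+\langle\nabla G,\nabla T_u\chi\rangle\bigr)\de u .
\end{align*}
Take the supremum over $\chi$ and average over $A$. This gives $\E|T_{u_0}\cG G|\lesssim\E\|\nabla f\|_\F+\eps$. Finally, $\cG^2G$ is tame, so $\E|\cG G-T_{u_0}\cG G|\le u_0M^{C_u}\le\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:cont}]
We may assume $d^{1/3}\delta\le1$. Take $M=10\,dD(1+\Lambda)/(\tau\delta)$. After rescaling, $\mu_*$ and $\nu_t$ are supported in the ball of radius $\sqrt dD/\sqrt{2\tau}\le M$. Put $\eps_r^2=\E_{p_r}|f_r|^2+M^{-2}$, so that $\int\eps_r^2\de r\le2\delta^2$. By Lemma~\ref{l:cov},
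\[
\int\kappa_r^2\de r\le\Bigl(\Lambda\int\kappa_r^4\de r\Bigr)^{1/2}\le C_u\sqrt d\,(1+\Lambda).
\]
The Cauchy--Schwarz inequality now gives
\begin{equation}\label{e:sum}
\int\bigl(d^{1/12}\kappa_r\eps_r+d^{2/3}\eps_r^2\bigr)\de r\le C_u\sqrt{1+\Lambda}\;d^{1/3}\delta .
\end{equation}
The theorem follows from Theorem~\ref{t:static} and Lemma~\ref{l:tv}.
\end{proof}

\subsection{Proof of Proposition~\ref{p:k}}
\emph{Step 1: reweighting the prior.} Close scores do not imply close densities, because distant modes can have the wrong weights. We correct the weights by one step of the EM algorithm. Define
\[
e^{-c(a)}=\int\gamma(y-a)e^{-g(y)}\de y,\qquad\widetilde\nu=e^{-c}\nu,\qquad U(a,y)=c(a)-g(y).
\]
Since $\int\widehat p\,e^{-g}=1$, the measure $\widetilde\nu$ is a probability measure. Consider the joint laws
\[
Q(\mathrm da,\mathrm dy)=\widetilde\nu(\mathrm da)\,\gamma(y-a)\de y,\qquad P=e^UQ .
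\]
Both have $a$-marginal $\widetilde\nu$. The $y$-marginal of $P$ is $p$, and that of $Q$ is $\widetilde p=\widetilde\nu*\gamma$. Put $\phi(x)=xe^x-e^x+1\ge0$. Since $\nabla_yU=-f$, the logarithmic Sobolev inequality, applied conditionally on $a$, gives
\begin{equation}\label{e:lsi}
\KL(p\|\widetilde p)\le\KL(P\|Q)=\E_Q\phi(U)\le\eps^2/2 .
\end{equation}
We will also use the inequality
\begin{equation}\label{e:phi}
\sin^2x+|e^x-1-\sin x|\le C_u\phi(x),\qquad x\in\R .
\end{equation}
It holds because $\phi$ vanishes only at zero and the ratio of the two sides stays bounded as $x\to0$ and $x\to\pm\infty$.

\emph{Step 2: definition of $k$.} Let $\overline p=(p+\widetilde p)/2$ and $\psi=(e^{ic}\widetilde\nu)*\gamma$. For $j=0,1,2$, define
\[
\theta=\frac{\Delta\overline p}{\overline p},\qquad
\alpha_j=\frac{\Delta^j(\widetilde p-p)}{\overline p},\qquad
\beta_j=\frac{\Delta^j\psi}{\overline p},\qquad
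k_j=\alpha_j+\operatorname{Im}(e^{-ig}\beta_j).
\]
We take $k=k_1$. Under the prior $(\mu+\widetilde\nu)/2$, both $\alpha_j$ and $\beta_j$ are posterior means of $H_j(y-a)$ times a function of modulus at most two, and $\theta$ is the posterior mean of $H_1(y-a)$. By \eqref{e:H},
\begin{equation}\label{e:crude}
\|\alpha_j\|_{L^{2\ell}(\overline p)}+\|\beta_j\|_{L^{2\ell}(\overline p)}\lesssim d^{j/2},\qquad
\|\theta\|_{L^{2\ell}(\overline p)}\lesssim\sqrt d .
\end{equation}
Next,
\begin{equation}\label{e:sin}
\overline p\,\operatorname{Im}(e^{-ig}\beta_j)=\int\sin U(a,y)\,H_j(y-a)\,\gamma(y-a)\,\widetilde\nu(\mathrm da).
\end{equation}
By the Cauchy--Schwarz inequality, the squared $L^2(\overline p)$ norm of $\operatorname{Im}(e^{-ig}\beta_j)$ is at most $2\E_Q[H_j^2\sin^2U]$. Under $Q$, the vector $y-a$ is standard Gaussian. So this expectation is $\lesssim d^j\eps^2$, by \eqref{e:lsi}, \eqref{e:phi}, \eqref{e:H} and Lemma~\ref{l:holder}. Together with Lemma~\ref{l:markov}, this gives
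\begin{equation}\label{e:small}
\|\alpha_j\|_{L^2(\overline p)}+\|k_j\|_{L^2(\overline p)}\lesssim d^{j/2}\eps .
\end{equation}
Since $p\le2\overline p$, the first assertion follows.

\emph{Step 3: comparison with $\cB g$.} By \eqref{e:Bg} and \eqref{e:sin},
\[
p\,(\cB g+|f|^2)-\overline p\,k=\int(e^U-1-\sin U)\,H_1(y-a)\,\gamma(y-a)\,\widetilde\nu(\mathrm da).
\]
Put $\zeta=|H_1(y-a)|/(8\sqrt d)$. Where $\zeta\le4\ell$, we use \eqref{e:phi}. Where $\zeta>4\ell$, Young's inequality $e^U\zeta\le\phi(U)+e^\zeta$ gives
\[
|e^U-1-\sin U|\,\zeta\le(e^U+2)\zeta\le\phi(U)+3e^\zeta .
\]
By \eqref{e:H}, $\E_Q[e^\zeta\mathbf 1_{\zeta>4\ell}]\le3M^{-4}\le3\eps^2$. With \eqref{e:lsi}, we obtain
\[
\int\bigl|p\,(\cB g+|f|^2)-\overline p\,k\bigr|\lesssim\sqrt d\,\eps^2 .
\]
Also $\overline p-p=\frac12\alpha_0\overline p$, so \eqref{e:small} gives $\int|\overline p-p||k|\lesssim\sqrt d\,\eps^2$. Since $\E|f|^2\le\eps^2$, the second assertion follows. In particular,
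\begin{equation}\label{e:Bgcrude}
\E|\cB g|\lesssim\sqrt d\,(\eps+\eps^2).
\end{equation}

\emph{Step 4: the equation for $k$.} Let $F_j$ denote either $\alpha_j$ or $\beta_j$. By \eqref{e:Bpi}, $\cB_{\overline p}F_j=F_{j+1}-\theta F_j$ for $j=0,1$. Apply \eqref{e:energy} with $\Phi(x)=x^2/2$ to the real and imaginary parts of $F_j$. This gives
\[
\int|\nabla F_j|^2\,\overline p\le\int\bigl(|F_j||F_{j+1}|+\tfrac12|\theta||F_j|^2\bigr)\overline p .
\]
By \eqref{e:crude}, \eqref{e:small} and Lemma~\ref{l:holder},
\begin{equation}\label{e:grad}
\|\nabla\alpha_0\|_{L^2(\overline p)}\lesssim d^{1/4}\eps,\qquad
\|\nabla\alpha_1\|_{L^2(\overline p)}+\|\nabla\beta_1\|_{L^2(\overline p)}\lesssim d^{3/4}.
\end{equation}
From $p/\overline p=1-\alpha_0/2$, we get $\cB=\cB_{\overline p}-(\overline p/p)\nabla\alpha_0\cdot\nabla$. The product rule gives
\[
\cB(e^{-ig}\beta_1)=e^{-ig}\bigl[\cB\beta_1-2if\cdot\nabla\beta_1-(i\cB g+|f|^2)\beta_1\bigr].
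\]
Therefore
\begin{align*}
|\cB k|\le{}&|k_2|+|\theta k_1|+\frac{\overline p}p\,|\nabla\alpha_0|\bigl(|\nabla\alpha_1|+|\nabla\beta_1|\bigr)+2|f||\nabla\beta_1|\\
&+\bigl(|\cB g|+|f|^2\bigr)|\beta_1| .
\end{align*}
Integrate against $p\le2\overline p$. The terms on the first line contribute $\lesssim d\eps$, by the Cauchy--Schwarz inequality, \eqref{e:crude}, \eqref{e:small} and \eqref{e:grad}. The last term contributes $\lesssim d(\eps+\eps^2)$, by \eqref{e:Bgcrude}, \eqref{e:crude} and Lemma~\ref{l:holder}. This proves the bound on $\E|\cB k|$.

Finally, apply \eqref{e:energy} with $\pi=p$ and $F=k$, where $\Phi''(x)=1/(\eps+|x|)$ and $\Phi(0)=\Phi'(0)=0$. Then $|\Phi'(x)|=\log(1+|x|/\eps)$ and $0\le\Phi(x)\le|x\Phi'(x)|$. Hence
\[
\E\frac{|\nabla k|^2}{\eps+|k|}\le\E\Bigl[\log\Bigl(1+\frac{|k|}\eps\Bigr)\Bigl(|\cB k|+|k|\frac{|\Delta p|}p\Bigr)\Bigr].
\]
Since $k$ is tame, the logarithm is at most $C_u(\ell+\log(1+|W|))$, whose $L^\ell$ norm is $\lesssim1$. Since $\|\Delta p/p\|_2\le\|H_1(W)\|_2=\sqrt{2d}$, the other factor has mean $\lesssim d(\eps+\eps^2)$. Lemma~\ref{l:holder} completes the proof. \qed

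\section{Discretization Error}\label{s:disc}

\begin{lemma}\label{l:step}
In the setting of Theorem~\ref{t:static}, let $\eta>0$, $\widehat m(y)=y+\nabla\log\widehat p(y)$ and $F(y)=y+\eta\widehat m(y)$. Let $p'$ be the density of $(1+\eta)A+W$. Then
\[
\TV(F_\#p,p')\le\eta\int|\nabla\cdot(pf)|\de y+\eta\,\E\|\nabla f\|_\F+\eta^2(\eps^2+\kappa^4).
\]
\end{lemma}

\begin{proof}
The matrix $\widehat\Sigma=\nabla\widehat m=\Sigma+\nabla f$ is a posterior covariance, so it is positive semidefinite. Thus $F$ is the gradient of a smooth strongly convex function, and hence a diffeomorphism. Put $R=p'(F)\det(\nabla F)/p$. A change of variables gives
\[
\TV(F_\#p,p')=\E(1-R)_+\le\E\min\{1,(\log R)_-\}.
\]
Since $F(Y)-(1+\eta)A=W+\eta(\widehat m-A)$, Jensen's inequality gives
\begin{align*}
\log\frac{p'(F(Y))}{p(Y)}
&=\log\E\Bigl[\exp\Bigl(-\eta\,W\cdot(\widehat m-A)-\frac{\eta^2}2|\widehat m-A|^2\Bigr)\Bigm|Y\Bigr]\\
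&\ge\eta\,(f\cdot\nabla\log p-\tr\Sigma)-\frac{\eta^2}2\bigl(|f|^2+\tr\Sigma\bigr).
\end{align*}
Also $\log\det(I+\eta\widehat\Sigma)\ge\eta\tr\widehat\Sigma-\frac12\eta^2\|\widehat\Sigma\|_\F^2$. Adding the two inequalities, we obtain
\[
\log R\ge\eta\,\frac{\nabla\cdot(pf)}p-\eta^2\bigl(|f|^2+\tr\Sigma+\|\Sigma\|_\F^2\bigr)-\eta^2\|\nabla f\|_\F^2 .
\]
For the last term, use $\min\{1,x^2\}\le x$ for $x\ge0$. The claim follows because $\E\tr\Sigma\le d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:disc}]
We may assume $h\le1/d$ and $d^{1/3}\delta\le1$, since otherwise the bound exceeds one. Then $\eta=e^h-1\le2h$. Take $M$ as in the proof of Theorem~\ref{t:cont}, and put $\eps_n^2=\E_{p_{r_n}}|f_{r_n}|^2+M^{-2}$. By \eqref{e:derr}, $h\sum_n\eps_n^2\le2\delta^2$.

The maps in \eqref{e:ddim} do not increase total variation, so the one-step errors add. By Lemma~\ref{l:step} and Theorem~\ref{t:static},
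\[
\TV(\varrho_{T-\tau},\widetilde\varrho_{T-\tau})\le\TV(\varrho_0,\widetilde\varrho_0)
+\ell^{C_u}h\sum_{n<N}\bigl(d^{1/12}\kappa_{r_n}\eps_n+d^{2/3}\eps_n^2\bigr)+4h^2\sum_{n<N}\kappa_{r_n}^4 .
\]
The first sum is bounded as in \eqref{e:sum}, using the grid version of Lemma~\ref{l:cov}. By the same lemma, the last term is at most $C_uhd(1+\Lambda)=C_ud\Lambda(1+\Lambda)/N$.
\end{proof}

\end{document}
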